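\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\bz}{{\bar\zeta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\begin{document}

\title{\Large\textbf{Independence of Arbitrary Sub-Vectors of the Truncated Multivariate Elliptical Distributions}}
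\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truncated elliptical distributions model data that are recorded only above given thresholds. Levine, Richards, and Su showed, under three regularity conditions on the generator, that if two complementary sub-vectors are independent then the distribution is truncated normal with a block-diagonal scale matrix. We remove the regularity conditions, and we allow the sub-vectors to be arbitrary. For every measurable generator and every truncation point, if two sub-vectors are independent, or conditionally independent given a third, then the corresponding block of the (partial) scale matrix vanishes and the coordinates involved have the same joint law as under a truncated normal distribution. When at most four coordinates are omitted, we obtain an explicit necessary and sufficient condition. Examples show that the number four is sharp, and that the full vector need not be truncated normal.

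\smallskip\noindent
{\em Running head}: Sub-vectors of truncated elliptical distributions.
\end{abstract}

\section{Introduction}

Truncated multivariate distributions are used when an observation enters a sample only if each of its coordinates exceeds a threshold, as happens in many econometric and selection models. Horrace \cite{Horrace} gives the basic theory in the normal case.

Let $\mu,c\in\R^p$ and let $\Sigma$ be a positive definite $p\times p$ matrix. Inequalities between vectors are read coordinate by coordinate. We write $W\sim E_p(\mu,\Sigma,g,c)$, and call $W$ \emph{truncated elliptical}, if $W$ has the density
\[
g\big((w-\mu)^\top\Sigma^{-1}(w-\mu)\big),\qquad w\ge c .
\]
The \emph{generator} $g:[0,\infty)\to[0,\infty)$ may be any Borel function for which this integrates to one. When $g(t)$ is proportional to $e^{-t/2}$ we obtain the \emph{truncated normal} distribution $N_p(\mu,\Sigma,c)$.

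Throughout, $A,B,C$ are disjoint subsets of $\{1,\ldots,p\}$, with $A$ and $B$ non-empty. We put $V=A\cup B\cup C$, and we call the complement $D$ of $V$ the set of \emph{omitted} coordinates. Subscripts denote sub-vectors and sub-matrices, and $\Sigma_{AB\cdot C}=\Sigma_{AB}-\Sigma_{AC}\Sigma_{CC}^{-1}\Sigma_{CB}$. Our subject is the conditional independence relation
\begin{equation}\label{CI}
W_A\ind W_B\mid W_C .
\end{equation}
For $C=\emptyset$ this is ordinary independence, and $\Sigma_{AB\cdot C}=\Sigma_{AB}$.

Levine, Richards, and Su \cite{LRS} studied complementary sub-vectors, that is, $C=D=\emptyset$. Completing a result stated in \cite{Horrace}, they proved that in the truncated normal case \eqref{CI} is equivalent to $\Sigma_{AB}=0$. They then proved that \eqref{CI} forces a truncated elliptical distribution to be truncated normal, provided that (R1) $g$ is positive and continuously differentiable, (R2) $g'\ne0$ on a dense set, and (R3) the derivative of $\log g(t^2)$ tends to zero or diverges as $t\to\infty$. They asked whether these conditions can be weakened.

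Without truncation, the characterization of normality by independence goes back to Maxwell; see Kelker \cite{Kelker} and \cite{Fang}. There the omitted coordinates cause no difficulty, because marginals of elliptical distributions are elliptical. Marginals of truncated elliptical distributions, however, are in general not truncated elliptical. So the results of \cite{LRS} do not apply even to two coordinates of a trivariate vector. For the related skew-normal distributions, which arise from a normal vector by truncating and omitting one coordinate, independence was characterized by Azzalini and Capitanio \cite{AC}. We know of no earlier result that allows omitted coordinates together with a general generator.

Our main result is Theorem \ref{main} in Section \ref{sec:ell}. It states that \emph{\eqref{CI} implies that $\Sigma_{AB\cdot C}=0$ and that $W_V$ has the same law as the corresponding sub-vector of $N_p(\mu,\sigma^2\Sigma,c)$, for some $\sigma>0$}. No condition is placed on $g$, $\mu$, $\Sigma$, $c$, or the number of omitted coordinates. The special case $C=D=\emptyset$ shows that (R1)--(R3) can be deleted from the result of \cite{LRS}.

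In Section \ref{sec:diff} we derive a system of differential equations that holds for every generator, and we prove a rigidity property of that system, which is the main step. In Section \ref{sec:normal} we characterize \eqref{CI} for truncated normal vectors when $|D|\le4$; with Theorem \ref{main}, this gives an explicit criterion for all generators. In Section \ref{sec:ex} we show that the criterion fails when $|D|=5$, and that $W_V$ cannot be replaced by $W$ in Theorem \ref{main}.

\section{Differential properties of truncated elliptical distributions}
\label{sec:diff}

In this section $Q(\xi,z)\ge0$ is a quadratic polynomial, with positive definite Hessian, in $\xi=(x,y)\in\R^2$ and $z\in\R^d$, where $d\ge0$. The function $g\ge0$ is Borel and satisfies
\begin{equation}\label{mass}
0<\int_{\xi\ge0,\,z\ge0}g(Q(\xi,z))\dd z\dd\xi<\infty .
\end{equation}
For $I\subseteq\{1,\ldots,d\}$ and $s\ge0$, define
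\[
U_I(\xi,s)=\int_{z_I=0,\ z\ge0}g(s+Q(\xi,z))\dd z_{I^c},\qquad
Q_I(\xi)=\min_{z\in\R^d,\ z_I=0}Q(\xi,z).
\]
An integral over no variables means evaluation. Thus $U_\emptyset(\cdot,0)$ is proportional to a bivariate marginal density. Let $\Omega$ be the open quadrant $(0,\infty)^2$ with the minimizers of the $Q_I$ removed. Gradients are taken with respect to $\xi$, and \emph{generalized function} means Schwartz distribution.

\begin{lemma}\label{tree}
There is a finite tree with root $o$, in which each node $n$ carries a polynomial $Q_n$, equal to one of the $Q_I$, and a real linear combination $U_n$ of the $U_I$, with the following properties.

{\rm(i)} $Q_o=Q_\emptyset$ and $U_o=U_\emptyset$. If $m$ is a child of $n$, written $m\succ n$, then $Q_m=Q_n+\ell_m^2$ for a non-constant real affine function $\ell_m$. If $m,m'$ are distinct children of $n$, then $Q_{m'}$ is not of the form $aQ_m+b$ with $a,b$ constant.

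{\rm(ii)} The map $s\mapsto U_n(\cdot,s)$, from $[0,\infty)$ to the generalized functions on $\Omega$, is infinitely differentiable, tends to zero as $s\to\infty$, and satisfies
\begin{equation}\label{system}
\nabla U_n=\nabla Q_n\,\partial_sU_n+\sum_{m\succ n}\nabla\ell_m\,U_m .
\end{equation}
\end{lemma}

For the normal generator, recurrences of this kind are due to Plackett \cite{Plackett} and to Koyama and Takemura \cite{KT}.

\begin{proof}
Suppose first that $g$ is smooth with compact support. On $\{z_I=0\}$ we have $Q=Q_I(\xi)+q_I(z_{I^c}-b^I(\xi))$, where $q_I$ is a positive definite form and $b^I$ is affine. Translating the variable of integration by $b^I(\xi)$ and differentiating, we get
\begin{equation}\label{faces}
\nabla U_I=\nabla Q_I\,\partial_sU_I+\sum_{j\notin I}\nabla b^I_j\,U_{I\cup\{j\}} .
\end{equation}
Also, $Q_{I\cup\{j\}}-Q_I$ is a positive multiple of $(b_j^I)^2$.

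Now let $g$ be general, and let $t_0$ be the minimum of $Q$ on the closed orthant. In coordinates that make $Q$ spherical, the fraction of $\{Q=t\}$ lying in the open orthant is lower semicontinuous, is positive for $t>t_0$, and has a positive limit at infinity. So \eqref{mass} gives $\int_{t_1}^\infty g(t)(1+t)^{d/2}\dd t<\infty$ for all $t_1>t_0$. The value $t_0$ is not attained with $\xi\in\Omega$, since such a $\xi$ would minimize some $Q_I$. Hence for each compact $\Omega_1\subset\Omega$ there is $t_1>t_0$ such that, by polar coordinates,
\[
\|U_I(\cdot,s)\|_{L^1(\Omega_1)}\le \mathrm{const}\cdot\int_{t_1}^\infty|g(s+t)|(1+t)^{d/2}\dd t .
\]
This bound also holds for signed $g$. It shows that $U_I(\cdot,s)$ is continuous in $s$ and tends to zero. It also lets us extend \eqref{faces}, integrated over an interval of $s$, from smooth to general $g$ by approximation. Since $\nabla Q_I\neq0$ on $\Omega$, we can solve \eqref{faces} for $\partial_sU_I$, and smoothness in $s$ follows by induction.

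We build the tree from the root. Suppose that $U_n$ is a combination of functions $U_I$ with $Q_I=Q_n$ and with $|I|$ equal to the depth of $n$. Apply \eqref{faces}, discard the terms with $\nabla b_j^I=0$, and group the others by the polynomial $Q_{I\cup\{j\}}$. Each group defines a child, and \eqref{system} holds.

Finally, suppose that $Q_n+\ell_{m'}^2=a(Q_n+\ell_m^2)+b$. Then $a>0$, so the quadratic part of $a\ell_m^2-\ell_{m'}^2$ is not definite, and hence $a=1$. Then $(\ell_{m'}-\ell_m)(\ell_{m'}+\ell_m)=b$, which forces $b=0$ because $\ell_m$ is non-constant. Thus $m=m'$.
\end{proof}

We next study \eqref{system} algebraically. Let $\fD$ be the algebra of differential operators in $x,y$ with complex polynomial coefficients, and let $\cM$ be a left $\fD$-module. If a polynomial $r$ annihilates $e\in\cM$, then $r^2$ annihilates $\nabla e$. So the elements annihilated by some member of a multiplicatively closed set of polynomials form a submodule.

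Let $\cM_0=\{e\in\cM:\dim\C[x,y]e<\infty\}$. An element lies in $\cM_0$ if it is annihilated by a non-zero polynomial in each of two complex affine coordinates. Conversely, an element of $\cM_0$ is annihilated by a non-zero polynomial in any given affine function. Hence $\cM_0$ is a submodule and $(\cM/\cM_0)_0=0$.

Operators act termwise on sequences $u=(u_0,u_1,\ldots)$ in $\cM$, and they commute with the shift $(\tau u)_k=u_{k+1}$. A \emph{solution in $\cM$} is a family of sequences $u^n$, one for each node, such that
\begin{equation}\label{abstract}
\nabla u^n=\nabla Q_n\,\tau u^n+\sum_{m\succ n}\nabla\ell_m\,u^m .
\end{equation}
For any polynomial $P$, the sequences $P(\tau)u^n$ form another solution. We call the solution \emph{exponential} if, for some $P\ne0$, all terms of all the $P(\tau)u^n$ lie in $\cM_0$. It suffices to check the initial terms. Indeed, if these vanish in $\cM/\cM_0$, then \eqref{abstract} shows that the next terms are annihilated there by both components of $\nabla Q_n$, and so they vanish too.

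\begin{proposition}\label{rigid}
If $u^o_0$ is annihilated by a non-zero operator that involves only $x$ and $\partial_x$, or only $y$ and $\partial_y$, then the solution is exponential.
\end{proposition}

To prepare for the proof, fix a node $n$ and write $Q_n=\zeta\bz+\mathrm{const}$, with $\zeta$ a complex affine function. Grade $\fD$ by giving $\zeta,\partial_\bz$ weight $1$ and $\bz,\partial_\zeta$ weight $-1$. Put $T_n=\zeta\partial_\zeta-\bz\partial_\bz$. If $T_ne=0$ and $L$ has weight $j$, then $T_nLe=jLe$. Therefore any relation $\sum L_ie_i=0$ with all $T_ne_i=0$ holds separately in each weight.

Call $L\ne0$ \emph{$n$-regular} if its component of highest weight lies in $\C[\zeta,\partial_\bz]$ and its component of lowest weight lies in $\C[\bz,\partial_\zeta]$. These two rings are commutative polynomial rings, so products of $n$-regular operators are $n$-regular. The following operators are $n$-regular:
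\begin{itemize}
\item[(a)] non-zero polynomials in a non-constant real affine function;
\item[(b)] non-zero operators involving only $x,\partial_x$, or only $y,\partial_y$;
\item[(c)] $\partial_x+\alpha$, where $\alpha$ is a complex affine function;
\item[(d)] non-zero polynomials in $T_{n'}$, where $n'\ne n$ has the same parent as $n$.
\end{itemize}
Cases (a)--(c) hold because a non-constant real affine function, and a real directional derivative, have non-zero components of both weights $\pm1$. For (d), write $Q_{n'}=a\zeta\bz+b+2\re(\beta\zeta^2+\gamma\zeta)$, where $(\beta,\gamma)\neq(0,0)$ by Lemma \ref{tree}(i). Up to a non-zero factor, $T_{n'}$ is $(\partial_\zeta Q_{n'})\partial_\bz-(\partial_\bz Q_{n'})\partial_\zeta$. Its highest component is $2\beta\zeta\partial_\bz$, or $\gamma\partial_\bz$ if $\beta=0$, and its lowest component is minus the conjugate of this.

Call $h$ an \emph{$n$-sequence} if $\nabla h=\nabla Q_n\,\tau h$. This means that $\partial_\bz h=\zeta\tau h$ and $\partial_\zeta h=\bz\tau h$, so $T_nh=0$.

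\begin{lemma}\label{regular}
If $h$ is an $n$-sequence and an $n$-regular operator annihilates $h_0$, then all terms of $P(\tau)h$ lie in $\cM_0$ for some $P\neq0$.
\end{lemma}

\begin{proof}
The highest component of the operator annihilates $h_0$, and it acts on $h$ as $\zeta^jP_1(\tau)$ with $P_1\ne0$. Applying $\partial_\bz^k$ gives $\zeta^{j+k}(P_1(\tau)h)_k=0$ for every $k$. In the same way, the lowest component gives $P_2\ne0$ such that each term of $P_2(\tau)h$ is annihilated by a power of $\bz$. Take $P=P_1P_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rigid}]
Suppose that the solution is not exponential.

\emph{Step 1: a minimal counterexample.} Being exponential is witnessed by finitely many relations. So, by Zorn's lemma, there is a maximal submodule modulo which the solution is not exponential. Replace $\cM$ by this quotient. Then $\cM_0=0$, and maximality gives the following.
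\begin{itemize}
\item[(M1)] For each submodule $\cH\neq0$ there is $P\neq0$ such that, for any non-constant real affine $\ell$, every term of every $P(\tau)u^n$ is carried into $\cH$ by a non-zero polynomial in $\ell$.
\end{itemize}
Among the nodes whose sequence is annihilated by no non-zero polynomial in $\tau$, let $n$ have the greatest depth. Choose $P_0\neq0$ such that $P_0(\tau)$ annihilates the sequences at all nodes of greater depth. Then $h=P_0(\tau)u^n$ is an $n$-sequence, and $P(\tau)h\ne0$ for all $P\ne0$. We are free to replace $P_0$ by any non-zero polynomial multiple. Next we claim:
\begin{itemize}
\item[(M2)] If every element of a submodule $\cH$ is annihilated by some $n$-regular operator, then $\cH=0$.
\end{itemize}
Otherwise (M1) and (a) would give an $n$-regular operator annihilating $(P(\tau)h)_0$, contrary to Lemma \ref{regular}. In particular, the polynomials in (a) act injectively on $\cM$.

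\emph{Step 2: $n$ is the root.} Suppose that $n$ has a parent $m$. If $n'$ is another child of $m$, then $P_0(\tau)u^{n'}$ is an $n'$-sequence. The submodule generated by its terms consists of finite sums of eigenvectors of $T_{n'}$, so it is zero by (d) and (M2). Thus, with $u=P_0(\tau)u^m$ and $\ell=\ell_n$,
\begin{equation}\label{two}
\nabla u=\nabla Q_m\,\tau u+\nabla\ell\,h,\qquad Q_n=Q_m+\ell^2 .
\end{equation}
Completing the square, choose real affine coordinates $(\ell,v)$ with $Q_n=\ell_*^2+v^2+\mathrm{const}$, where $\ell_*$ is a non-constant affine function of $\ell$. Take $\zeta=\ell_*+iv$ and $t=\zeta\bz$. We may assume that one of two cases holds:
\begin{itemize}
\item[(I)] $\zeta$ and $\bz$ act injectively on $\cM$;
\item[(II)] every term of $h$ is annihilated by a power of $\zeta$.
\end{itemize}
Indeed, if (I) fails then, after changing the sign of $v$ if necessary, the elements annihilated by powers of $\zeta$ form a non-zero submodule. By (M1) and the injectivity of polynomials in $\ell$, (II) holds once $P_0$ is replaced by a suitable multiple.

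Let $\cS=\sum_k\C[t]h_k$. Then $T_n\cS=0$, and $\cH=\C[\ell]\cS+v\,\C[\ell]\cS$ is a non-zero submodule. For $e\in\cS$ there is $e'\in\cS$ with $\nabla e=(\nabla t)e'$, and it is unique because $v$ acts injectively. The linear map $e\mapsto e'$ is injective. To see this, note that if $\nabla e=0$ then each element of the submodule $\C[x,y]e$ is annihilated by a power of $\partial_x$, so $e=0$ by (M2). On the space $\C(\ell)\otimes_\C\cS$ of formal rational functions with coefficients in $\cS$, define
\[
\delta(r\otimes e)=\dot r\otimes e+2\ell r\otimes e',\qquad \dot r=\mathrm{d}r/\mathrm{d}\ell .
\]
This map raises by one the order of every finite pole and the degree of every non-zero polynomial. Hence \emph{no non-zero constant lies in the range of $\delta$}.

The vector field $X=v\partial_\ell-\frac12(\partial_\ell Q_m)\partial_v$ satisfies $XQ_m=0$, $X\ell=v$, $Xt=2\ell v$, and $Xv\in\C[\ell]$. So $Xa=v\,\delta a$ in $\cM$ for every $a\in\C[\ell]\otimes\cS$. Apply (M1) to $\cH$, choose $k$ with $e=(P(\tau)h)_k\neq0$, and put $w=(P(\tau)u)_k$. By \eqref{two} and (M1),
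\[
Xw=ve,\qquad rw=a+vb,
\]
for some non-zero $r\in\C[\ell]$ and some $a,b\in\C[\ell]\otimes\cS$. Substitute these into $rX(rw)-v\dot r\,rw=r^2Xw$, and use $v^2=t-\ell_*^2$. We obtain
\begin{equation}\label{parity}
va_1+b_1=0\ \text{ in }\cM,\qquad\text{where } a_1=r\,\delta a-\dot ra-r^2e .
\end{equation}
Here $a_1,b_1\in\C[\ell]\otimes\cS$, and $b_1=0$ if $b=0$. We claim that $a_1=0$ as a formal polynomial.

Consider case (I). The set $\{1,\zeta^j,\bz^j:j\ge1\}$ is a basis of $\C[x,y]$ over $\C[t]$, so separating weights shows that $\C[x,y]\otimes_{\C[t]}\cS\to\cM$ is injective. Since $\{\ell^j,v\ell^j:j\ge0\}$ is another basis, \eqref{parity} gives $a_1=0$.

In case (II), iterate the identity $\zeta=(t+\zeta^2)/(2\ell_*)$. It shows that, once $\ell_*$ is inverted, $\zeta$ is congruent modulo any given power of $\zeta$ to an element of $\C[\ell_*^{\pm1},t]$. So a power of $\ell_*$ carries any element of $\cH$ into $\C[\ell]\cS$, and we may choose $r$ so that $b=0$. Then \eqref{parity} shows that $a_1$ vanishes in $\cM$. If $a_1$ had degree $j\geq 0$, the weights $\pm j$ would show that $\zeta^j$ and $\bz^j$ annihilate its leading coefficient. This is impossible since $\cM_0=0$, and the claim follows.

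The claim says that $\delta(a/r)=e\neq0$, a contradiction. Hence $n=o$.

\emph{Step 3: conclusion.} Now $P_0(\tau)u^m=0$ for all $m\neq o$. Suppose that one of these $u^m$ is non-zero, and take one of greatest depth. It is an $m$-sequence. The finite-dimensional space $\C[\tau]u^m$ contains an eigenvector of $\tau$, with eigenvalue $\nu$ say, whose initial term $e\ne0$ satisfies $\nabla e=\nu(\nabla Q_m)e$. Each element of the submodule $\C[x,y]e$ is then annihilated by a power of $\partial_x-\nu(\partial_xQ_m)$, contrary to (c) and (M2).

Therefore $u^m=0$ for $m\ne o$, and $u^o$ is an $o$-sequence. By the hypothesis, (b), and Lemma \ref{regular}, the solution is exponential. This contradiction completes the proof.
\end{proof}

We also need a fact about functions of one variable $\rho$. Let $\cE$ be the complex span of the functions $\rho^je^{-a\rho^2+b\rho}$, with $j\ge0$ and $a,b\in\C$. A \emph{letter} is a function $\omega=e^{-a\rho^2+b\rho}$ with $\re a>0$. For finite words $w$ in these letters, define $J_\emptyset=1$ and $J_{\omega w}(\rho)=\int_0^\rho\omega J_w$. The product $J_wJ_{w'}$ is the sum of the $J_{w''}$ over all shuffles $w''$ of $w$ and $w'$ \cite{Chen}. So the complex span $\cA$ of the $J_w$ is a ring.

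\begin{lemma}\label{words}
The functions $J_w$ are linearly independent over $\cE$.
\end{lemma}

This is a version of the independence criterion of Deneufch\^atel, Duchamp, Hoang Ngoc Minh, and Solomon \cite{DDMS}, and we adapt their argument.

\begin{proof}
Any non-zero $e=\sum p_ie^{q_i}\in\cE$, with $p_i\neq0$ and distinct $q_i'$, is mapped to $1$ by a differential operator with coefficients in $\cE$. Indeed, a high power of $\partial_\rho-q_i'$ removes the $i$th term and no other. When one term remains, we divide by its exponential and differentiate.

Suppose there is a non-trivial relation $\sum e_wJ_w=0$. Choose one with the least maximal word length $N$ and, subject to this, with the fewest words of length $N$. A differential operator acts separately on the coefficients of the words of length $N$, so we may assume that one of them is $1$. Then $N\ge1$. Differentiating gives a smaller relation, all of whose coefficients must vanish. So the words of length $N$ have constant coefficients, and $e_w'=-\sum_\omega e_{\omega w}\,\omega$ for each $w$ of length $N-1$. For some $w$ the right side is a non-trivial combination of letters. This is impossible, since $(pe^q)'=(p'+pq')e^q$ and $p'+pq'$ is never a non-zero constant when $\deg q=2$.
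\end{proof}

\section{The multivariate normal case}
\label{sec:normal}

Let $K=\Sigma^{-1}$, and let $G$ be the graph on $\{1,\ldots,p\}$ that joins $i\neq j$ when $K_{ij}\ne0$. We say that $C$ \emph{separates} $A$ from $B$ if every path in $G$ from $A$ to $B$ meets $C$. For $C=\emptyset$, this means that $\Sigma$ is block-diagonal after a permutation, with $A$ in one block and $B$ in the other.

\begin{theorem}\label{normal}
Let $W\sim N_p(\mu,\Sigma,c)$ and $|D|\le4$. Then \eqref{CI} holds if and only if $C$ separates $A$ from $B$.
\end{theorem}

The case $C=D=\emptyset$ is the theorem of \cite{LRS}. Sufficiency holds for any $D$, because a density that factorizes over $G$ has the global Markov property \cite[Proposition 3.8]{Lauritzen}. If all off-diagonal entries of $K$ are non-positive, necessity follows for any $D$ from the results of Fallat et al.\ \cite{Fallat} on total positivity. For arbitrary signs we use the following lemma.

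\begin{lemma}\label{forms}
Let $Z\sim N_d(m,\Gamma,0)$ have moment generating function $M$, let $\alpha,\beta\in\R^d$ have supports $I,J$, and let $\kappa\in\R$. Suppose that
\[
M(x\alpha+y\beta)=e^{\kappa xy}M(x\alpha)M(y\beta),\qquad x,y\ge0 .
\]
Then $\kappa=0$, the variables $\alpha^\top Z$ and $\beta^\top Z$ are independent, and $I\cap J=\emptyset$. If also $I\cup J=\{1,\ldots,d\}$, then $(\Gamma^{-1})_{IJ}=0$.
\end{lemma}

\begin{proof}
The identity extends analytically to complex $x,y$. For a Schwartz function $F$ and a real vector $\theta$ with no zero entry, integration by parts gives the asymptotic expansion
\begin{equation}\label{corner}
\int_{z\ge0}e^{-i\rho\theta^\top z}F(z)\dd z\sim\sum_k\partial^kF(0)\prod_j(i\rho\theta_j)^{-k_j-1},\qquad\rho\to\infty,
\end{equation}
summed over multi-indices $k$. On any other orthant it holds up to an overall sign. Each marginal density of $Z$ is the restriction of a positive Schwartz function. Hence $|M(-i\rho\theta)|\asymp\rho^{-N}$ whenever $\theta\in\R^d$ has $N$ non-zero entries. Choosing real $x,y\neq0$ such that $x\alpha+y\beta$ has support $I\cup J$, we find
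$\rho^{-|I\cup J|}\asymp e^{-\kappa xy\rho^2}\rho^{-|I|-|J|}$. So $\kappa=0$, which gives independence, and $I\cap J=\emptyset$.

Now let $I,J$ be non-empty and complementary. The vector with entries $(\alpha_j+\beta_j)Z_j$ has a density proportional, on an orthant, to a normal density $F$. Its coordinate sums over $I$ and over $J$ are independent. Thus their joint characteristic function satisfies the functional equation
\begin{equation}\label{rankone}
H(s,t)H(s',t')=H(s,t')H(s',t).
\end{equation}
Let $c_{ij}$ be the sum of $\partial^kF(0)$ over $|k_I|=i$, $|k_J|=j$. Multiplying all four arguments in \eqref{rankone} by $\rho$ and comparing the expansions \eqref{corner}, we get $c_{ij}c_{i'j'}=c_{ij'}c_{i'j}$. Let $\Delta_I=\{z\in\R^I:z\ge0,\ \sum z_i\le1\}$, and define $\Delta_J$ likewise. By Taylor expansion and Dirichlet's integral,
\[
H_F(s,t):=\int_{s\Delta_I\times t\Delta_J}F=\sum_{i,j}c_{ij}\frac{s^{i+|I|}\,t^{j+|J|}}{(i+|I|)!\,(j+|J|)!},\qquad s,t>0 .
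\]
So $H_F$ also satisfies \eqref{rankone}.

We show that this remains true when the mean of $F$ is moved to zero. Let $\phi$ be the standard normal density. For a full-dimensional polytope $\Pi$, a vector $b$, and $\rho>0$, let $\gamma_{\Pi,b}(\rho)$ be the standard normal measure of $\rho\Pi+b$; in dimension zero it equals $1$. If the facets of $\Pi$ lie in the hyperplanes $n_j^\top z=h_j$, with outer unit normals $n_j$, then
\[
\gamma_{\Pi,b}(\rho)=\sum_jh_j\int_0^\rho\phi(h_jr+n_j^\top b)\,\gamma_{\Pi_j,b_j}(r)\dd r ,
\]
where $\Pi_j$ and $b_j$ are the projections on $n_j^\perp$ of the $j$th facet and of $b$. By induction, $\gamma_{\Pi,b}$ is a linear combination of iterated integrals of the functions $\phi(a\rho+a')$, with $a>0$ and $a'\in\R$. These functions are multiples of distinct letters. Replacing each $\phi(a\rho+a')$ by $\phi(a\rho)$ is therefore a well-defined linear map on such combinations, by Lemma \ref{words}. It is multiplicative by the shuffle rule, and it sends $\gamma_{\Pi,b}$ to $\gamma_{\Pi,0}$. After a linear change of variables, each function $\rho\mapsto H_F(\rho s,\rho t)$ has the form $\gamma_{\Pi,b}$. Applying the map and setting $\rho=1$, we see that $H_{F_0}$ satisfies \eqref{rankone}, where $F_0$ is the centered version of $F$.

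Let $L$ be the precision matrix of $F_0$. Let $Y,Y'$ be independent and uniform on the probability simplices in $\R^I,\R^J$. Then $\partial_s\partial_tH_{F_0}$ is a positive multiple of $s^{|I|-1}t^{|J|-1}R(s,t)$, where
\[
R(s,t)=\E\exp\big(-\tfrac12s^2Y^\top L_{II}Y-st\,Y^\top L_{IJ}Y'-\tfrac12t^2Y'^\top L_{JJ}Y'\big).
\]
By analyticity, $R(s,t)=R(s,0)R(0,t)$ for all real $s,t$. As $R(0,t)$ is even, $R(1,1)+R(1,-1)=2R(1,0)R(0,1)$. That is,
\[
\E\Big[e^{-(Y^\top L_{II}Y+Y'^\top L_{JJ}Y')/2}\big(\cosh(Y^\top L_{IJ}Y')-1\big)\Big]=0 .
\]
Hence $Y^\top L_{IJ}Y'=0$ almost surely, so $L_{IJ}=0$ and $(\Gamma^{-1})_{IJ}=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{normal}]
We need only prove necessity, and we may take $c=0$. It suffices to show that no $a\in A$ and $b\in B$ are joined by a path whose interior vertices lie in $D$. The density of $W_V$ is positive and continuous on the closed orthant, so it still factorizes when the coordinates in $V\setminus\{a,b\}$ are set to zero. This operation deletes those vertices from $G$. We may therefore assume that $V=\{a,b\}$, and we use induction on $|D|$.

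Let $Z$ have the conditional law of $W_D$ given $W_a=W_b=0$, with moment generating function $M$. Put $\alpha=-K_{Da}$ and $\beta=-K_{Db}$. Up to factors depending on $x$ alone or on $y$ alone, the density of $(W_a,W_b)$ is $e^{-K_{ab}xy}M(x\alpha+y\beta)$. By Lemma \ref{forms}, $K_{ab}=0$, the sets $I,J\subseteq D$ of neighbors of $a,b$ are disjoint, and $\alpha^\top Z\ind\beta^\top Z$.

If $I$ or $J$ is empty, there is no path. If both have at least two elements, then $I\cup J=D$ because $|D|\le4$. Lemma \ref{forms} then gives $K_{IJ}=0$, and again there is no path. Otherwise we may assume that $I=\{j\}$. Then $\E[e^{y\beta^\top Z}\mid Z_j]$ does not depend on $Z_j$, which says that $W_j$ and $W_b$ are independent given $W_a=0$. By induction, no path that avoids $a$ joins $j$ to $b$. Since $j$ is the only neighbor of $a$, no path joins $a$ to $b$.
\end{proof}

\section{The elliptical case}
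\label{sec:ell}

We now establish the main result.

\begin{theorem}\label{main}
Let $W\sim E_p(\mu,\Sigma,g,c)$, where $g$ is any Borel generator, and suppose that $W_A\ind W_B\mid W_C$. Then $\Sigma_{AB\cdot C}=0$, and there is $\sigma>0$ such that
\begin{equation}\label{same}
W_V\overset{d}{=}Z_V,\qquad\text{where } Z\sim N_p(\mu,\sigma^2\Sigma,c).
\end{equation}
\end{theorem}

The proof in \cite{LRS}, for $C=D=\emptyset$, differentiates $\log g$ and examines the result at infinity. With omitted coordinates, the factorization constrains only an integral transform of $g$. The next proposition identifies that transform.

\begin{proposition}\label{core}
In the setting of Section \ref{sec:diff}, suppose that $f=U_\emptyset(\cdot,0)$ equals $f_1(x)f_2(y)$ almost everywhere on the quadrant. Then $Q_\emptyset$ has no term in $xy$, and there is $\lambda>0$ such that, for each $s\ge0$, $U_\emptyset(\cdot,s)=e^{-\lambda s}f$ almost everywhere.
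\end{proposition}

\begin{proof}
\emph{Step 1: an ordinary differential equation.} The generalized functions $u^n_k=\partial_s^kU_n(\cdot,0)$ on $\Omega$ form a solution of \eqref{abstract}, with $u_0^o=f$. We use a dimension count familiar from the theory of holonomic functions. The $(N+1)(N+2)/2$ derivatives of $f$ of order at most $N$ are combinations, with polynomial coefficients, of the $O(N)$ elements $u_k^n$ with $k\le N$. Taking $N$ large, we get $Lf=0$ on $\Omega$ for some non-zero $L\in\fD$. After multiplying $L$ by a polynomial, this holds on the whole open quadrant.

Write $L=\sum L_i(x,\partial_x)L_i'(y,\partial_y)$, with the $L_i$ linearly independent and the $L_i'$ non-zero. Then $\sum L_if_1\otimes L_i'f_2=0$. So either the $L_if_1$ are linearly dependent, or all the $L_i'f_2$ vanish. In both cases Proposition \ref{rigid} applies. Thus there is $P\ne0$ such that each $\tilde U_n=P(\partial_s)U_n$ has finite support at $s=0$.

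\emph{Step 2: $\tilde U_n=0$ for all $s\geq0$.} We use induction from the leaves. If the claim holds for the children of $n$, then $\nabla\tilde U_n=\nabla Q_n\,\partial_s\tilde U_n$. Since $\nabla Q_n\neq0$, it follows that $\tilde U_n$ is locally a generalized function of $s+Q_n$ alone. Having finite support at $s=0$, it vanishes near $\Omega\times\{0\}$. Moreover, its support is a union of connected components of level sets of $s+Q_n$ in $\Omega\times[0,\infty)$. Each non-empty level set is a graph over a two-dimensional convex set with finitely many points removed, so it is connected. It also meets $\{s=0\}$, because $Q_n$ is unbounded on the connected set $\Omega$. Hence the support is empty.

Solving $P(\partial_s)U_n=0$, and recalling that $U_n\to0$ as $s\to\infty$, we obtain
\begin{equation}\label{expansion}
U_n(\xi,s)=\sum_{\nu\in\Lambda}e^{-\nu(s+Q_n(\xi))}\,\Psi_{n,\nu}\big(\xi,s+Q_n(\xi)\big).
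\end{equation}
Here $\Lambda$ is a finite non-empty subset of $\{\re\nu>0\}$, each $\Psi_{n,\nu}(\xi,t)$ is a polynomial in $t$, and for each $\nu\in\Lambda$ some $\Psi_{n,\nu}$ is non-zero. The system \eqref{system} becomes
\begin{equation}\label{Psi}
\nabla\Psi_{n,\nu}(\xi,t)=\sum_{m\succ n}\nabla\ell_m\,e^{-\nu\ell_m^2}\,\Psi_{m,\nu}(\xi,t+\ell_m^2).
\end{equation}
By induction from the leaves, the coefficients of the $\Psi_{n,\nu}$ extend to entire functions of $\xi$. Hence so does $f$, and it satisfies \eqref{rankone} on all of $\R^2$.

\emph{Step 3: restriction to lines.} Fix $\nu\in\Lambda$. Let $k_\nu$ be the largest degree in $t$ among the $\Psi_{n,\nu}$, and let $\psi_{n,\nu}$ be the coefficient of $t^{k_\nu}$. Then
\[
\nabla\psi_{n,\nu}=\sum_{m\succ n}\nabla\ell_m\,e^{-\nu\ell_m^2}\psi_{m,\nu}.
\]
So the restriction of $\psi_{n,\nu}$ to any real line $\rho\mapsto\xi_0+\rho\theta$ belongs to $\cA$. On a generic line, the functions $e^{-\nu\ell_m^2}$ with $m\succ n$ are multiples of distinct letters. By Lemma \ref{words}, $\psi_{n,\nu}\equiv0$ therefore implies $\psi_{m,\nu}\equiv0$ for all $m\succ n$. It follows that $\psi_{o,\nu}\not\equiv0$. Choose $\xi_0\in\R^2$ at which $f$, $\partial_xQ_o$, and all the $\psi_{o,\nu}$ are non-zero.

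Define the \emph{order} of a non-zero element of $\cE$ as the least value of $\re a$ among its terms $\rho^je^{-a\rho^2+b\rho}$, and its \emph{leading part} as the sum of the terms attaining this value. Since $\cE$ has no zero divisors, orders add and leading parts multiply. Let $\cE_+$ be the span of the terms with $\re a>0$, and write $\cE\cA$ and $\cE_+\cA$ for spans of products.

Every element of $\cE_+$ is a combination of letters plus the derivative of an element of $\cE_+$. Integration by parts, with induction on word length, shows that primitives of elements of $\cE_+\cA$ lie in $\cA+\cE_+\cA$. By \eqref{Psi}, all coefficients of the $\Psi_{n,\nu}$, restricted to a line, lie in $\cA+\cE_+\cA$.

By Lemma \ref{words} and the shuffle rule, taking the coefficient of the empty word is a ring homomorphism $\varepsilon:\cE\cA\to\cE$. On $\cA$ it is evaluation at $\rho=0$. Restrict \eqref{expansion}, with $n=o$ and $s=0$, to a line through $\xi_0$, and let $q(\rho)$ be the restriction of $Q_o$. We find
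\begin{equation}\label{eps}
\varepsilon(f)=\sum_{\nu\in\Lambda}e^{-\nu q}\big(p_\nu(q)+e_\nu\big).
\end{equation}
Here $p_\nu$ is a polynomial of degree exactly $k_\nu$, $e_\nu\in\cE_+$, and $e_\nu=0$ if $k_\nu=0$. Both $p_\nu$ and $e_\nu$ may depend on the line.

\emph{Step 4: there is only one exponent.} Take the lines through $\xi_0$ with directions $(1,\kappa)$, $(1,0)$, and $(0,\kappa)$. Denote the corresponding quadratics by $q_0,q_1,q_2$, their leading coefficients by $a_0,a_1,a_2$, and the elements \eqref{eps} by $E_0,E_1,E_2$. Fix $\kappa$ so large that $a_1<a_2$ and that $1,q_1,q_2$ are linearly independent; this is possible because $\partial_xQ_o(\xi_0)\neq0$. Since $f$ satisfies \eqref{rankone},
\begin{equation}\label{product}
f(\xi_0)E_0=E_1E_2 .
\end{equation}

Let $\lambda=\min_{\nu\in\Lambda}\re\nu$. The order of $E_i$ is $\lambda a_i$, so $a_0=a_1+a_2$. Thus $Q_o$ has no term in $xy$, and $q_0-q_1-q_2$ is constant.

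Next compare leading parts in \eqref{product}. For each pair $\nu,\nu'\in\Lambda$ with real part $\lambda$, the right side contains $e^{-\nu q_1-\nu'q_2}$ times a polynomial in $\rho$ of degree $2k_\nu+2k_{\nu'}$. Different pairs give non-proportional exponentials. The left side contains only pairs with $\nu=\nu'$, with polynomials of degree $2k_\nu$. So exactly one $\nu\in\Lambda$ has real part $\lambda$, and it has $k_\nu=0$. As $U_o$ is real, this $\nu$ equals $\lambda$.

Suppose that $\Lambda$ has other elements, and let $\lambda+\eta$, with $\eta>0$, be their least real part. By \eqref{eps}, $e^{\lambda q_i}E_i$ is a non-zero constant plus an element of order exactly $\eta a_i$. Multiply \eqref{product} by $e^{\lambda(q_1+q_2)}$ and remove the constant terms. The left side then has order $\eta(a_1+a_2)$ and the right side has order $\eta a_1$, a contradiction. Hence $\Lambda=\{\lambda\}$ and $k_\lambda=0$, and \eqref{expansion} gives the result.
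\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By translation we may take $c=0$. Write the quadratic form in the density as $Q(w,z)$, with $w\in\R^V$ and $z\in\R^D$, and put
\[
U(w,s)=\int_{z\ge0}g(s+Q(w,z))\dd z,\qquad F_\lambda(w)=\int_{z\ge0}e^{-\lambda Q(w,z)}\dd z .
\]
The density of $W_V$ is $f=U(\cdot,0)$. Choose $a\in A$ and $b\in B$, and consider the slices on which the other coordinates of $w$ are fixed. On almost every slice, $f$ has finite mass and factorizes in $(w_a,w_b)$. Proposition \ref{core} applies to those of these slices that have positive mass. Applied to one of them, it shows that $g$ does not vanish almost everywhere on any half-line. So every slice has positive mass.

Since $\min_{z\in\R^D}Q(w,z)=(w-\mu_V)^\top(\Sigma_{VV})^{-1}(w-\mu_V)$, the proposition shows that the $(a,b)$ entry of $(\Sigma_{VV})^{-1}$ is zero. This holds for all $a\in A$ and $b\in B$, so $\Sigma_{AB\cdot C}=0$.

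Further, for almost every $w$ in almost every slice there is $\lambda>0$ such that $U(w,s)=e^{-\lambda s}f(w)$ for almost every $s>0$. Let $w,w'$ be two such points, with exponents $\lambda,\lambda'$ and with $f(w')>0$. Integrate $g(s+Q(w,z)+Q(w',z'))$ over $z,z'\ge0$ in both orders. For almost every $s>0$, we get
\[
e^{-\lambda s}f(w)F_\lambda(w')=e^{-\lambda's}f(w')F_{\lambda'}(w).
\]
Hence $\lambda=\lambda'$, and $f$ is almost everywhere a constant multiple of $F_\lambda$. This is \eqref{same} with $\sigma^2=1/(2\lambda)$.
\end{proof}

Combining Theorems \ref{normal} and \ref{main} gives the following criterion.

\begin{corollary}\label{criterion}
Let $g$ be any Borel generator and let $|D|\le4$. Then \eqref{CI} holds if and only if $C$ separates $A$ from $B$ and \eqref{same} holds for some $\sigma>0$. In particular, complementary sub-vectors $W_A$ and $W_B$ are independent if and only if $\Sigma_{AB}=0$ and $W\sim N_p(\mu,\sigma^2\Sigma,c)$ for some $\sigma>0$.
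\end{corollary}

In two common situations, a single independence relation makes the whole vector truncated normal, however many coordinates are omitted.

\begin{corollary}\label{whole}
Suppose that \eqref{CI} holds, and that either $c=\mu$ or $g(t)=\int e^{-\nu t}\pi(\mathrm{d}\nu)$ for a positive measure $\pi$ on $(0,\infty)$. Then $W\sim N_p(\mu,\sigma^2\Sigma,c)$ for some $\sigma>0$.
\end{corollary}

\begin{proof}
In the first case take $c=\mu=0$, and let $R=(W^\top\Sigma^{-1}W)^{1/2}$. The orthant is a cone, so $W/R$ is independent of $R$ and its law does not depend on $g$. For $a\in A$ we have $\E W_a^k=\E R^k\,\E(W_a/R)^k$. By \eqref{same}, $R$ has the moments of $\sigma\chi_p$, and these determine its law.

In the second case, the proof of Theorem \ref{main} gives a point $w$ with $\int e^{-\nu s}F_\nu(w)\,\pi(\mathrm{d}\nu)=e^{-\lambda s}f(w)$ for almost every $s>0$. Since $F_\nu(w)>0$, uniqueness of Laplace transforms shows that $\pi$ is concentrated at $\lambda$.
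\end{proof}

\section{Sharpness of the independence criteria}
\label{sec:ex}

The first example shows that Theorem \ref{normal} and Corollary \ref{criterion} fail when five coordinates are omitted.

\begin{example}
Let $Y_1,\ldots,Y_7$ be independent standard normal variables, and let $W$ have the law of
\[
(Y_1,\ Y_2,\ Y_1+Y_3,\ Y_1+Y_4,\ Y_2+Y_5,\ Y_2+Y_6,\ Y_3-Y_4+Y_5-Y_6+Y_7)
\]
given that all seven coordinates are non-negative. Exchange $Y_3$ with $Y_4$, exchange $Y_5$ with $Y_6$, and change the sign of $Y_7$. This preserves the first six constraints and changes the sign of the last coordinate. So, given $Y_1,Y_2$ and the first six constraints, the last constraint has probability $1/2$. The density of $(W_1,W_2)$ is therefore proportional to $\phi(x)\Phi(x)^2\,\phi(y)\Phi(y)^2$ on the quadrant, where $\Phi$ is the standard normal distribution function. Thus $W_1\ind W_2$. However, $\Sigma_{13},\Sigma_{37},\Sigma_{75},\Sigma_{52}$ are all non-zero, so no block-diagonal form of $\Sigma$ separates $1$ from $2$.
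\end{example}

The second example shows that \eqref{same} cannot be extended to the whole vector, even under (R1)--(R3).

\begin{example}\label{nonnormal}
Let $\Delta$ be the triangle $\{z\in\R^2:1+|z_2|\le z_1\le2\}$. In polar coordinates, with $\theta_0=\arctan\frac12$,
\[
\nu\int_\Delta e^{-\nu|z|^2}\dd z=\int_0^{\theta_0}e^{-\nu/(1-\sin2\theta)}\dd\theta-\int_4^5\frac{e^{-\nu t}\dd t}{t\sqrt{t-4}}=:I_1(\nu)-I_2(\nu).
\]
Integrate by parts, in $I_2$ after splitting off the term $e^{-\nu t}/(4\sqrt{t-4})$. As $\re\nu\to\infty$, uniformly in the imaginary part, we get
$I_1\sim e^{-\nu}/(2\nu)$ and $I_2\sim\frac14(\pi/\nu)^{1/2}e^{-4\nu}$. Put $\nu_n=\frac16\log n+\frac23\pi in$. Then $(I_2/I_1)(\nu_n+u)$ converges, locally uniformly in $u\in\C$, to a non-zero multiple of $e^{-3u}$. By Hurwitz's theorem, $I_1-I_2$ has a zero with $\re\nu>1$.

For $\epsilon>0$, let
\[
S_\epsilon=\{z\in\R^3:\ z_1-z_2\ge1,\ z_1+z_2\ge1,\ \epsilon z_3-z_1\ge-2\}.
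\]
As $\epsilon\to0$, $\int_{S_\epsilon}e^{-\nu|z|^2}\dd z$ converges to $(\pi/\nu)^{1/2}\int_\Delta e^{-\nu|z|^2}\dd z$, locally uniformly in $\re\nu>0$. By Hurwitz's theorem again, we can fix $\epsilon>0$ and $\nu$ with $\re\nu>1$ such that $\int_{S_\epsilon}e^{-\nu|z|^2}\dd z=0$. The generator
\[
g(t)\propto e^{-t}+\frac1{2|\nu|}\re e^{-\nu t}
\]
is smooth and positive, with $g'<0$ and $g'/g\to-1$. So it satisfies (R1)--(R3).

Let $p\ge5$, and let $(\xi,z)\in\R^{p-3}\times\R^3$ have density proportional to $g(|\xi|^2+|z|^2)$. Truncate the elliptical vector $(\xi,\,z_1-z_2,\,z_1+z_2,\,\epsilon z_3-z_1)$ at $c=(0,\ldots,0,1,1,-2)$. The result is not truncated normal, since $t+\log g(t)$ is bounded and not eventually constant. Yet its first $p-3$ coordinates have density proportional to $e^{-|\xi|^2}$ on $\xi\ge0$, so they are mutually independent.
\end{example}

\section{Conclusions}

Any independence or conditional independence between sub-vectors of a truncated elliptical vector forces the coordinates involved to have a law that a truncated normal vector would produce, and it forces the corresponding block of the partial scale matrix to vanish. This settles the first problem posed in \cite{LRS}: for complementary sub-vectors no regularity condition is needed, and no non-normal example exists. With three omitted coordinates, non-normal examples do exist.

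We have not determined whether Example \ref{nonnormal} has an analog with one or two omitted coordinates. For five or more omitted coordinates, Theorem \ref{main} reduces the question of independence to the normal case, for which we have given no explicit criterion. The second problem of \cite{LRS}, on uncorrelatedness, is not treated here.

\end{document}
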